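# On the rate of convergence of fully connected deep neural network regression estimates in models with many components

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kohler and Langer showed that least squares estimates based on fully connected ReLU networks need no sparsity constraint in hierarchical composition models. Their networks contain one subnetwork for each component of the model. For $N$ components of smoothness $p$ and order $K$ with Lipschitz constant one, this leads to the rate $(N^2/n)^{2p/(2p+K)}$. We show that the same estimate, with another choice of depth and width, achieves the rate $(N/n)^{2p/(2p+K)}$ for $N\le n^{K/(2p+2K)}$, and that this rate is optimal up to logarithmic factors. The reason is that the network sizes required by the single components add in quadrature: $N$ unrelated components cost only about $\sqrt N$ times as much as one. The proof rests on a network of size about $\sqrt S+J$ which reads $J$ arbitrary entries of a table of $S$ bits. We show that both terms are necessary.

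## 1 Introduction

A common explanation for the success of deep learning is that many regression functions are composed of simple modules, and that a deep network can imitate this structure (see, e.g., [4, 11, 19]). The corresponding theory usually treats the number of modules as a constant. In this article we ask what a fully connected network has to pay when this number is large.

### 1.1 Nonparametric regression

We observe independent copies $(\mathbf X_1,Y_1),\dots,(\mathbf X_n,Y_n)$ of an $\mathbb R^d\times\mathbb R$-valued random vector $(\mathbf X,Y)$ with regression function $m(\mathbf x)=\mathbf E\{Y\mid \mathbf X=\mathbf x\}$. An estimate $m_n$ is judged by its $L_2$-error $\int|m_n-m|^2\,d\mathbf P_{\mathbf X}$ (cf. [9]).

### 1.2 Neural networks

Let $\sigma(x)=\max\{x,0\}$, applied to vectors componentwise. A network of depth $L$ and width $r$ is a map
$$A_L\circ\sigma\circ A_{L-1}\circ\dots\circ\sigma\circ A_0,$$
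where the $A_i$ are affine and each of the $L$ hidden layers has $r$ neurons. We call $Lr$ its *size*. The class of all such networks from $\mathbb R^d$ to $\mathbb R$ is $\mathcal F(L,r)$. As in [11], neither the number of nonzero weights nor their magnitude is restricted.

We study the truncated least squares estimate
$$m_n=T_{\log n}\,\tilde m_n,\qquad \tilde m_n=\arg\min_{f\in\mathcal F(L_n,r_n)}\frac1n\sum_{i=1}^n|f(\mathbf X_i)-Y_i|^2, \tag{1}$$
where $T_\beta y=\max\{-\beta,\min\{y,\beta\}\}$. We make the usual assumption that a minimizer exists and is selected by a fixed measurable rule.

A network in $\mathcal F(L,r)$ has $W\le 3r(Lr+d)$ weights. By [1], the VC dimension $V(L,r)$ of the subgraphs of $\mathcal F(L,r)$ is $O(WL\log W)$. Hence
$$V(L,r)=O\big((Lr+d)^2\log(Lr+d)\big). \tag{2}$$
Thus it is the square of the size that enters the bound on the estimation error.

### 1.3 Curse of dimensionality and the number of components

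**Definition 1.** Let $p\ge1$ and $q=\lceil p\rceil-1$. A function $g:\mathbb R^K\to\mathbb R$ is *$(p,C)$-smooth* if its partial derivatives of orders $0,\dots,q$ exist and are bounded by $C$, and those of order $q$ are Hölder continuous with exponent $p-q$ and constant $C$.

The minimax rate for such functions is $n^{-2p/(2p+K)}$ [23]. Bauer and Kohler [4] and Schmidt-Hieber [19] showed that sparse networks retain this rate, up to logarithmic factors, for compositions of a fixed number of them, whatever the input dimension $d$. Kohler and Langer [11] removed the sparsity constraint. They use the fact that one component can be approximated with error $\epsilon$ by a fully connected network of size about $\epsilon^{-K/(2p)}$ (see also [13, 27, 28]).

For one component this cost is now well understood. Nagler [16] obtains the error $(L^2r^2\log r)^{-p/K}$ for general depth and width, and the minimax rate without logarithmic factors. Ou and Bölcskei [18] had done this for univariate Lipschitz functions. Further results on compositions are given in [7, 17, 26].

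To our knowledge, no result for general compositions improves on adding up the sizes of the subnetworks. In Theorem 3 of [11], components of types $(p_j,K_j)$ lead to a size of at least
$$\sum_{j=1}^N\epsilon^{-K_j/(2p_j)}. \tag{3}$$
Suppose that all types are equal and that errors are not amplified by the composition. Then (2) and (3) give, up to logarithmic factors, the error bound $\epsilon^2+N^2\epsilon^{-K/p}/n$, and so the rate $(N^2/n)^{2p/(2p+K)}$.

However, only about $N\epsilon^{-K/p}$ Taylor coefficients are unknown. The subnetworks leave the connections between them unused, and a fully connected estimate pays for these connections too. This suggests that giving up sparsity multiplies the required sample size by $N$.

### 1.4 Main results in this article

We show that this loss can be avoided. Up to logarithmic factors and the number of levels, (3) can be replaced by
$$\Big(\sum_{j=1}^N\epsilon^{-K_j/p_j}\Big)^{1/2}+N. \tag{4}$$
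The sum of the sizes thus becomes their Euclidean norm. For $N\le\epsilon^{-K/p}$ components of equal type and moderate $d$, it suffices to take the width needed for one component and a depth of about $\sqrt N$. One may also take width $O(d)$, independently of $N$. We prove that the first term in (4) cannot be improved, and that the resulting rate of (1) is minimax up to logarithmic factors when this term dominates.

The main tool is a network which reads many entries of a table at once. For a single entry, size about $\sqrt S$ is known to suffice, by the bit extraction technique of [2] (see [11, 13, 25, 27]). We show that about $\sqrt S$ entries can be read at essentially the same price.

The construction borrows several ideas from other fields. Storing data as values of a polynomial, so that one multiplication acts on all of them, is the packing technique of homomorphic encryption [22]. Representing polynomials by integers is Kronecker substitution [8]. Separating simultaneous requests by universal hashing [6] is standard in simulations of parallel machines [15] and is closely related to batch codes [10]. Real numbers serve as stacks in [21], and our scheduling of gates is that of Brent [5]. Uhlig's theorem [24] gives a saving for Boolean circuits which evaluate the *same* function many times. In our setting the functions are unrelated.

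### 1.5 Notation

We write $[k]=\{0,\dots,k-1\}$. Constants $c_i$ and the constants hidden in $O(\cdot)$ are positive and never depend on $d$, $l$, $N$ or $n$. They may depend on the fixed parameters $\mathcal P$, $C$, $\Lambda$ below and on earlier constants. In Section 3 and Appendix A they are absolute.

Depths add under composition of networks, because adjacent affine maps merge. A number $y$ passes through a layer as $\sigma(y)-\sigma(-y)$, and we call a number carried along in this way a *register*. The classes $\mathcal F(L,r)$ increase in $L$ and $r$.

### 1.6 Outline

Section 2 states the rate of convergence. Section 3 presents the result on tables, which is proved in Appendix A. Section 4 contains upper and lower bounds for the approximation of hierarchical composition models. The main result is derived from these in Section 5.

## 2 Main result

Fix a finite set $\mathcal P\subset[1,\infty)\times\mathbb N$, an integer $C\ge1$ and a number $\Lambda\ge1$. Let $(\bar p,\bar K)$ minimize $p/K$ over $\mathcal P$.

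**Definition 2.** The class $\mathcal H(l,N,\mathcal P)$ consists of all $m:\mathbb R^d\to\mathbb R$ for which there are $N'\le N$ functions $h_1,\dots,h_{N'}=m$ with the following properties.

a) We have $h_j=g_j(f_{j,1},\dots,f_{j,K_j})$, where each $f_{j,k}$ is a coordinate of $\mathbf x$ or one of $h_1,\dots,h_{j-1}$.

b) The *component* $g_j$ is $(p_j,C)$-smooth with $(p_j,K_j)\in\mathcal P$, and $|g_j(\mathbf y)-g_j(\mathbf y')|\le\Lambda\|\mathbf y-\mathbf y'\|_\infty$.

c) Every $h_j$ has level at most $l$. Here coordinates have level $0$, and the level of $h_j$ is one more than the largest level of its arguments.

Every model in Theorem 1 of [11] is of this form. In addition, we allow intermediate values to be reused and levels to be skipped. For the lower bounds only, we need the following assumption.

**(A)** $\mathcal P$ contains a pair with $K\ge3$, the constant $C$ is sufficiently large in terms of $\mathcal P$ and $\Lambda$, and
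$$N\ge4,\qquad \log_2N\le l\le N/2,\qquad d\ge\bar K+\log_2N.$$

**Theorem 1.** *Let $d$, $l$ and $N$ depend on $n$, with $N\le n$ and $l\le c_1\log n$. Set*
$$M_n=\Big(\frac{\Lambda^{2l}n}{N}\Big)^{\frac{\bar K}{2(2\bar p+\bar K)}},\qquad \phi_n=\frac{NM_n^2}{n}=\Lambda^{\frac{2l\bar K}{2\bar p+\bar K}}\Big(\frac Nn\Big)^{\frac{2\bar p}{2\bar p+\bar K}}.$$

**a)** *Assume $\mathbf X\in[-C,C]^d$, $\mathbf E\exp(c_2Y^2)\le c_3$ and $m\in\mathcal H(l,N,\mathcal P)$. Let $w_n$ satisfy $d\le w_n\le M_n+\sqrt N$. For sufficiently large $c_4,c_5$, define $m_n$ by (1) with*
$$L_n=\Big\lceil(\log n)^{c_4}\,\frac{\sqrt N\,(M_n+\sqrt N)}{w_n}\Big\rceil,\qquad r_n=\lceil c_5w_n\rceil .$$
*Then, for all $n$ exceeding a constant,*
$$\mathbf E\int|m_n-m|^2\,d\mathbf P_{\mathbf X}\le(\log n)^{c_6}\Big(\phi_n+\frac{N^2}{n}\Big).$$

**b)** *Assume (A) and $\phi_n\le1$. There is a distribution of $\mathbf X$ on $[-1,1]^d$ such that, for independent standard normal errors $Y-m(\mathbf X)$, every estimate $\hat m_n$ satisfies*
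$$\sup_{m\in\mathcal H(l,N,\mathcal P)}\mathbf E\int|\hat m_n-m|^2\,d\mathbf P_{\mathbf X}\ge c_7\,\frac{\phi_n}{l}.$$

**Remark 1.** The two bounds agree up to logarithmic factors if $N\le M_n^2$. For $\Lambda=1$ this means $N\le n^{\bar K/(2\bar p+2\bar K)}$. For example, let $\mathcal P=\{(3,3)\}$, $\Lambda=1$, $N=\lfloor n^{1/4}\rfloor$ and $d=l=\lceil\log_2n\rceil$. Up to logarithmic factors, the construction of [11] yields the rate $n^{-1/3}$, whereas Theorem 1 yields the optimal rate $n^{-1/2}$.

**Remark 2.** The choices $w_n=M_n+\sqrt N$ and $w_n=d$ correspond to the wide and the deep networks of [11]. We have not optimized the powers of $\log n$, so nothing is gained for bounded $N$. We do not know whether the term $N^2/n$ is necessary when $N>M_n^2$.

## 3 Simultaneous table lookup by fully connected deep neural networks

A narrow network cannot hold many addresses in separate neurons, so we first explain how bit strings are stored.

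Fix $w\in\mathbb N$. Given $\mathbf y\in\{0,1\}^H$, put $U=\lceil H/w\rceil$, append zeros up to length $wU$, and cut the result into $w$ consecutive *rows* of length $U$. The *code* $\langle\mathbf y\rangle\in[0,1)^w$ has as its $i$-th entry the binary fraction $0.y_{i,1}\dots y_{i,U}$ formed by the $i$-th row. Note that $\sum_j2^{-j}y_j$ is a linear function of $\langle\mathbf y\rangle$. A list of integers is identified with the string of their binary digits, with a fixed number of digits per integer.

The function
$$\operatorname{bit}_\eta(\xi)=\eta^{-1}\big(\sigma(\xi-\tfrac12+\eta)-\sigma(\xi-\tfrac12)\big) \tag{5}$$
equals $0$ for $\xi\le\frac12-\eta$ and $1$ for $\xi\ge\frac12$. If $\xi=0.y_1\dots y_U$ and $\eta=2^{-U}$, then $\operatorname{bit}_\eta(\xi)=y_1$ and $2\xi-y_1=0.y_2\dots y_U$. So one layer *reads* the leading digit of a register and removes it.

Let $\tau:[S]\to\{0,1\}$ be a table. We say that a random network $F:\mathbb R^w\to\mathbb R^w$ *performs $J$ lookups in $\tau$ with error probability $\delta$* if, for all $a_1,\dots,a_J\in[S]$,
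$$\mathbf P\big\{F(\langle a_1,\dots,a_J\rangle)=\langle\tau(a_1),\dots,\tau(a_J)\rangle\big\}\ge1-\delta .$$

**Theorem 2.** *Let $J\ge1$, $S\ge4$ and $0<\delta\le1/2$.*

**a)** *Let $u,w\ge1$ be powers of two with*
$$uw\ge\sqrt S+J\qquad\text{and}\qquad u^2w\ge\sqrt{JS}. \tag{6}$$
*For every table $\tau$ there is a random network of depth at most $u\,(\log_2(uw/\delta))^{c_8}$ and width at most $c_9w$ which performs $J$ lookups in $\tau$ with error probability $\delta$.*

**b)** *Let $\delta<1/S$ and $r\ge w\ge1$. If for every table some random network of depth $L$ and width $r$ performs $J$ lookups with error probability $\delta$, then*
$$(Lr)^2\log(2Lr)\ge c_{10}S\qquad\text{and}\qquad Lr+1\ge J/10 .$$

For $u\ge\sqrt J$, the second condition in (6) follows from the first.

*Idea of the proof.* In the usual construction one weight stores $u$ bits. The network selects a weight and spends $u$ layers decoding it, only to keep one bit. We instead mask each selected weight so that only the wanted bit survives, add the masked weights, and decode the sum once. If the bits are the values of a polynomial modulo a prime, masking is multiplication by another polynomial. The latter is a product of $O(\log u)$ binomials, so this takes few layers. A random arrangement of the table keeps most of the surviving bits apart. The complete proof is in Appendix A.

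For the bookkeeping we use Boolean *circuits*. These consist of NAND gates with two arguments, and they may use constants. The size of a circuit counts its inputs, gates and outputs, and its depth is the largest number of gates on a path. Addition, multiplication, comparison, division with remainder and modular exponentiation have circuits of size polynomial in the number of digits.

**Lemma 1.** *Suppose a circuit of size $\mathsf s$ and depth $\mathsf d$ maps a pair of bit strings to a pair of bit strings. Then a network of width $O(w)$ and depth $O(\mathsf s/w+\mathsf d+1)$ maps the two input codes to the two output codes.*

*Proof.* Split the gates of each depth into groups of at most $w$ gates. Ordered by depth, this gives at most $\mathsf s/w+\mathsf d$ groups. Let $y_{i,e,v}$ be the $e$-th argument of the $i$-th gate in group $v$, and let it be the constant $0$ if there is no such gate.

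The network has $2w$ input registers, $2w$ output registers and $2w$ registers $\xi_{i,e}$. It first reads all input bits, one per input register and layer, and then processes the groups in order. Call a bit *known* if it is a constant or has already been read or computed.

We maintain the following invariant. When the groups $1,\dots,v-1$ have been processed,
$$\xi_{i,e}=\sum_{v'\ge v:\ y_{i,e,v'}\text{ known}}y_{i,e,v'}\,2^{v-v'-1},$$
and the output registers hold the output codes with unknown bits replaced by $0$.

Which bits are known at a given time does not depend on the input. So whenever a bit becomes known, the invariant is restored by adding fixed multiples of this bit to the registers. This is an affine operation. When group $v$ is due, all its arguments are known and are the leading digits of the $\xi_{i,e}$. One layer reads them, and a second layer evaluates the gates by $1-\sigma(y+y'-1)$. ∎

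## 4 Approximation of hierarchical composition models with many components

**Theorem 3.** *Let $m\in\mathcal H(l,N,\mathcal P)$ have components of types $(p_j,K_j)$. Let $0<\epsilon\le1$ and $S=\sum_j\epsilon^{-K_j/p_j}$. Let $u\ge1$ and $w\ge d$ be real numbers with*
$$uw\ge\sqrt S+N\qquad\text{and}\qquad u^2w\ge\sqrt{NS}, \tag{7}$$
*and let $r\ge c_{11}w$.*

**a)** *Let $\mu$ be a probability measure on $[-C,C]^d$, let $0<\delta\le1/2$ and let $L\ge l\,u\,(\log_2(uw/\delta))^{c_{12}}$. Then some $f\in\mathcal F(L,r)$ with $|f|\le C$ satisfies*
$$\mu\big\{|f-m|>c_{13}\,l\,\Lambda^l\epsilon\big\}\le\delta .$$

**b)** *If $L\ge l\,u\,(d\log_2(2uw))^{c_{12}}$, then some $f\in\mathcal F(L,r)$ satisfies*
$$\sup_{\mathbf x\in[-C,C]^d}|f(\mathbf x)-m(\mathbf x)|\le c_{13}\,l\,\Lambda^l\epsilon .$$

**Remark 3.** Suppose that all types are equal and that $d,\sqrt N\le\epsilon^{-K/(2p)}$. For $u=1$ we recover the width of order $N\epsilon^{-K/(2p)}$ from Theorem 3 a) of [11]. As $u$ grows to $\sqrt N$, the required width decreases like $u^{-2}$, and from then on the size is given by (4). We do not know whether the second condition in (7) is necessary. Like the deep networks of [11], ours use weights which are exponentially large in the depth.

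*Proof.* Put $\lambda=\log_2(uw/\delta)\ge2$.

In the *first step of the proof* we replace $m$ by a computation on bits. Let $A$ be the smallest power of two with $A\ge C+2$, and set
$$b=\lceil\log_2(1/\epsilon)\rceil,\qquad b'=b+\log_2(2A),\qquad \mathbb G=2^{-b}\mathbb Z\cap[-A,A).$$
We identify $y\in\mathbb G$ with the $b'$ binary digits of $(y+A)/(2A)$. Since $\epsilon^{-K_1/p_1}\le S\le(uw)^2$, we have $b'=O(\log(uw))$.

Let $b_j=\lceil\log_2(1/\epsilon)/p_j\rceil\le b$. For every $j$, every $\mathbf z\in(2^{-b_j}\mathbb Z\cap[-A,A))^{K_j}$ and every multi-index $\alpha$ of order less than $p_j$, round $\partial^\alpha g_j(\mathbf z)/\alpha!$ down to $\mathbb G$. List the digits of all these numbers, in lexicographic order of $(j,\mathbf z,\alpha)$, in one table $\tau$. Its length is $S'=O(\lambda S)$.

Given $\mathbf y\in\mathbb G^{K_j}$, round its coordinates down to multiples of $2^{-b_j}$ to obtain $\mathbf z$. Evaluate at $\mathbf y$ the Taylor polynomial around $\mathbf z$ with the stored coefficients. Truncate the result at $\pm C$, round it down to $\mathbb G$, and call it $\hat g_j(\mathbf y)$. Taylor's theorem gives
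$$|\hat g_j(\mathbf y)-g_j(\mathbf y)|=O(2^{-b_jp_j}+2^{-b})=O(\epsilon).$$
Computing $\hat g_j(\mathbf y)$ requires $O(\lambda)$ entries of $\tau$. Their addresses, and then the value, are computed by circuits of size $\lambda^{O(1)}$.

Let $\hat m:\mathbb G^d\to\mathbb G$ be the composition with each $g_j$ replaced by $\hat g_j$. Suppose $\hat{\mathbf x}\in\mathbb G^d$ and $\|\hat{\mathbf x}-\mathbf x\|_\infty\le\epsilon$. The largest error $e_i$ on levels up to $i$ satisfies $e_0\le\epsilon$ and $e_i\le\Lambda e_{i-1}+O(\epsilon)$. Hence
$$|\hat m(\hat{\mathbf x})-m(\mathbf x)|\le c_{13}\,l\,\Lambda^l\epsilon. \tag{8}$$

In the *second step of the proof* we compute $\hat m$ by a random network. Each level needs at most $J=O(\lambda N)$ lookups, and we add dummy addresses to have exactly $J$. By (7) there are powers of two $w'\in[w,2w)$ and $u'=O(\lambda u)$ which satisfy (6) for $J$ and $S'$. All codes are formed with $w'$ rows.

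We keep a string containing $\hat{\mathbf x}$ and all values computed so far. For each nonempty level we do the following.

1. A circuit computes from this string all addresses needed on the level.
2. The network of Theorem 2 a), with error probability $\delta/(2N)$, looks them up. Meanwhile the code of the string is carried along.
3. A circuit computes the new values and appends them to the string.

The circuits have size $(N+d)\lambda^{O(1)}\le uw\lambda^{O(1)}$ and depth $\lambda^{O(1)}$. A last circuit outputs the digits of $\hat m(\hat{\mathbf x})$, and this number is an affine function of their code.

By Lemma 1 and Theorem 2 a), we obtain a random network $F$ of width $O(w)$ and depth $lu\lambda^{O(1)}$. For fixed $\hat{\mathbf x}$ the correct addresses are deterministic, and there are at most $N$ nonempty levels. So the union bound gives
$$\mathbf P\{F(\langle\hat{\mathbf x}\rangle)\ne\hat m(\hat{\mathbf x})\}\le\delta/2\qquad(\hat{\mathbf x}\in\mathbb G^d). \tag{9}$$

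In the *third step of the proof* we digitize the input and show a). Let $0\le\theta<2^{-b}$ and $0<\kappa<1$. Let $\hat x^{(k)}$ be $x^{(k)}+\theta$ rounded down to $\mathbb G$, so that $\|\hat{\mathbf x}-\mathbf x\|_\infty\le\epsilon$. Call $\theta$ *good for* $\mathbf x$ if the fractional part of $2^b(x^{(k)}+\theta)$ is at most $1-\kappa$ for every $k$.

Read $b'$ digits from each of the numbers $(x^{(k)}+\theta+A)/(2A)$, using (5) with $\eta=\kappa2^{-b'}$. If $\theta$ is good, then each register to which (5) is applied is either at least $\frac12$ or at most $\frac12-\eta$, so all digits are correct. Thus a network of width $O(w)$ and depth $b'$ outputs $\langle\hat{\mathbf x}\rangle$. We compose it with $F$ and with $T_C$.

Take $\kappa=\delta/(2d)$, and choose $\theta$ uniformly and independently of $F$. By (8) and (9), for each fixed $\mathbf x$ the asserted error bound fails with probability at most $d\kappa+\delta/2=\delta$. By Fubini's theorem, some realization satisfies a).

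In the *last step of the proof* we show b). Use (9) with $\delta=2^{-db'}$. Then $\lambda=O(d\log(uw))$, and some realization of $F$ is correct on all $2^{db'}$ points of $\mathbb G^d$.

Take $\kappa=1/(2d+1)$ and the shifts $\theta=v\kappa2^{-b}$ for $v\in[2d+1]$. Each coordinate of $\mathbf x$ rules out at most one shift, so at least $d+1$ shifts are good. Hence the median of the $2d+1$ outputs satisfies the bound (8). This device is taken from [13, 20].

We run the $2d+1$ networks one after another, keeping $\mathbf x$ and the results in $O(d)$ registers. We then sort the results in $O(d)$ layers of pairwise minima and maxima. ∎

Both of our lower bounds for $\mathcal H(l,N,\mathcal P)$ rest on the following example.

**Lemma 2.** *Assume (A), and let $0<\epsilon\le\Lambda^{-l}$. There are $H\ge N\epsilon^{-\bar K/\bar p}/8$ points in $[-1,1]^d$ and a number $\Delta$ with*
$$c_{14}\,\Lambda^l\epsilon/\sqrt l\le\Delta\le\Lambda^l\epsilon/3$$
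*such that every assignment of the values $0$ and $\Delta$ to these points is realized by some $m\in\mathcal H(l,N,\mathcal P)$.*

*Proof.* We first construct a switch. Let $\vartheta:\mathbb R\to[0,\pi/2]$ be infinitely differentiable, equal to $0$ on $(-\infty,0]$ and to $\pi/2$ on $[1,\infty)$. Put $\kappa=1/\|\vartheta'\|_\infty$, $\psi(y)=\Lambda\kappa\sin(y/\kappa)$ and
$$g(y_1,y_2,s)=\psi(y_1)\sin\vartheta(s)+\psi(y_2)\sin\vartheta(-s).$$
For $s\ge0$, the Cauchy–Schwarz inequality gives
$$\|\nabla g\|_1\le\Lambda\big(|\cos(y_1/\kappa)|\sin\vartheta(s)+|\sin(y_1/\kappa)|\cos\vartheta(s)\big)\le\Lambda,$$
and the case $s\le0$ is symmetric. All derivatives of $g$ and $\psi$ are bounded. So by (A) both are admissible components, after adding ignored arguments if necessary. Moreover, $g(y_1,y_2,1)=\psi(y_1)$ and $g(y_1,y_2,-1)=\psi(y_2)$.

Next let $h=\epsilon^{1/\bar p}$ and $\mathcal Z=h\mathbb Z^{\bar K}\cap[0,1]^{\bar K}$, so that $|\mathcal Z|\ge\epsilon^{-\bar K/\bar p}$. Let $\varphi$ be infinitely differentiable with support in $(-\frac12,\frac12)^{\bar K}$ and $\varphi(0)=1$. Put $y_0=c\,\epsilon/\sqrt l$ for a small constant $c\le\min\{\kappa,1/3\}$. Since $y_0\le c\,h^{\bar p}$ and $\bar p\ge1$, all functions
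$$\mathbf y\mapsto y_0\sum_{\mathbf z\in\mathcal Z}\omega_{\mathbf z}\,\varphi\big((\mathbf y-\mathbf z)/h\big),\qquad\omega_{\mathbf z}\in\{0,1\}, \tag{10}$$
are admissible components of type $(\bar p,\bar K)$.

Let $k=\lfloor\log_2N\rfloor-2$. On level one, apply $2^k$ arbitrary functions (10) to the first $\bar K$ coordinates. Join them by a complete binary tree of switches, where the switches on level $i+1$ use $s=x^{(\bar K+i)}$. Then apply $\psi$ another $l-k-1$ times. This model has level $l$ and at most $2^{k+1}+l\le N$ components.

Consider the points of $\mathcal Z\times\{-1,1\}^k\times\{0\}^{d-\bar K-k}$. There are at least $N\epsilon^{-\bar K/\bar p}/8$ of them. At such a point the signs select one of the $2^k$ functions, and $m$ equals the $(l-1)$-fold iterate of $\psi$ at $y_0\omega_{\mathbf z}$. This value is $0$ or a fixed number $\Delta$, and it can be chosen freely at each point.

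Finally, for $0\le y\le\kappa/\sqrt l$ we have $\Lambda y(1-\frac1{6l})\le\psi(y)\le\Lambda y$. All iterates stay in this range, because $\Lambda^ly_0\le\kappa/\sqrt l$. Therefore $\frac56\Lambda^{l-1}y_0\le\Delta\le\Lambda^{l-1}y_0$. ∎

**Theorem 4.** *Assume (A), and let $0<\epsilon\le\Lambda^{-l}$. Suppose that every $m\in\mathcal H(l,N,\mathcal P)$ is approximated uniformly on $[-1,1]^d$ by some $f\in\mathcal F(L,r)$ with error at most $c_{14}\Lambda^l\epsilon/(3\sqrt l)$. Then*
$$(Lr+d)^2\log(Lr+d)\ge c_{15}\,N\epsilon^{-\bar K/\bar p}.$$

*Proof.* The subgraphs of $\mathcal F(L,r)$ shatter the $H$ points $(\mathbf x,\Delta/2)$ with $\mathbf x$ as in Lemma 2. Now apply (2). ∎

**Corollary 1.** *Let $\mathcal P=\{(p,K)\}$ and $\Lambda=1$, and let $\epsilon$ be sufficiently small. Assume (A), $N\le\epsilon^{-K/p}$ and $d,l=O(\log(1/\epsilon))$. Among the classes $\mathcal F(L,r)$ which approximate all of $\mathcal H(l,N,\mathcal P)$ uniformly on $[-1,1]^d$ with error $\epsilon$, the least size and the least number of weights both equal*
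$$\sqrt N\,\epsilon^{-K/(2p)}$$
*up to powers of $\log(1/\epsilon)$.*

*Proof.* For the upper bound, apply Theorem 3 b) with $\epsilon/(c_{13}l)$ in place of $\epsilon$, with $w=d$, and with $u=N+\sqrt N(c_{13}l/\epsilon)^{K/(2p)}$. The resulting network has $O(Ld^2)$ weights. For the lower bound, apply Theorem 4 with $3\sqrt l\,\epsilon/c_{14}$ in place of $\epsilon$, and note that there are at least $Lr$ weights. ∎

## 5 Proof of Theorem 1

In both parts we set $\epsilon=M_n^{-2\bar p/\bar K}\le1$. Then $\epsilon^{-\bar K/\bar p}=M_n^2$ and $\Lambda^{2l}\epsilon^2=\phi_n$.

**a)** We apply Theorem 3 a) with $\mu=\mathbf P_{\mathbf X}$, $\delta=1/n$, $w=w_n$ and $u=\sqrt N(M_n+\sqrt N)/w_n$. Since $S\le NM_n^2$ and $u\ge\sqrt N$, condition (7) holds.

Because $l\le c_1\log n$, the number $M_n$ is bounded by a power of $n$, so $\log(uw/\delta)=O(\log n)$. Hence $L_n$ and $r_n$ are large enough, and
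$$\inf_{f\in\mathcal F(L_n,r_n)}\int|f-m|^2\,d\mathbf P_{\mathbf X}\le c_{13}^2\,l^2\phi_n+\frac{4C^2}{n}.$$
By (2),
$$\frac{V(L_n,r_n)}n\le(\log n)^{O(1)}\,\frac{N(M_n+\sqrt N)^2}{n}\le(\log n)^{O(1)}\Big(\phi_n+\frac{N^2}n\Big).$$
The assertion follows from Lemma 4 in Appendix B.

**b)** We use Assouad's argument. Since $\phi_n\le1$, Lemma 2 applies. Let $\mathbf X$ be uniform on its $H$ points, and let the values of $m$ at these points be independent and uniform on $\{0,\Delta\}$.

If two assignments differ at exactly one point, the Kullback–Leibler divergence between the laws of the samples is
$$\frac{n\Delta^2}{2H}\le\frac{n\phi_n/9}{NM_n^2/4}<\frac12 .$$
By Pinsker's inequality their total variation distance is at most $1/2$. So at each point, any estimate misses the true value by at least $\Delta/2$ with probability at least $1/4$. Its averaged risk is therefore at least $\Delta^2/16\ge c_{14}^2\phi_n/(16\,l)$. ∎

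## Appendix A: Proof of Theorem 2

For part a), put $\lambda=\log_2(uw/\delta)\ge2$. We call a circuit *small* if it has size $uw\lambda^{O(1)}$ and depth $\lambda^{O(1)}$. By Lemma 1, a small circuit is simulated with width $O(w)$ and depth $u\lambda^{O(1)}$. The proof has four key steps:

1. Arrange the table at random in a five-dimensional array.
2. Express the requested entries as values of $w$ polynomials.
3. Compute the coefficients of these polynomials by a network.
4. Decode, and reduce the error probability by repetition.

### A.1 Key step 1: A random arrangement of the table

Let $P=32u$, and let $G$ be the smallest power of two with $G\ge\max\{1,J/u^2\}$. Since $J\le uw$ and $w$ is a power of two, we have $G\le w$. Put $\rho=w/G$. By (6),
$$GP\rho\ge32J,\qquad GP^2\ge1024J,\qquad GP^2\rho^2\ge512\min\Big\{u^2w^2,\frac{u^4w^2}{J}\Big\}\ge S. \tag{11}$$

Extend $\tau$ by zeros to length $GP^2\rho^2$. Using binary digits, identify both the set of addresses and the set
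$$[G]\times[P]\times[\rho]\times[\rho]\times[P]$$
with the same vector space over $\mathbb F_2$. Let $\pi$ be a uniformly random affine bijection of this space. For given addresses $a_1,\dots,a_J$, write
$$\pi(a_j)=(e_j,t_j,i_j,k_j,s_j).$$
The entry $\tau(a_j)$ will be stored in the weight matrix used at stage $t_j$, within its diagonal block $e_j$, in row $i_j$ and column $k_j$. The *slot* $s_j$ locates the bit within that weight.

Call $j$ *isolated* if $s_j\ne0$ and no $j'$ with $a_{j'}\ne a_j$ agrees with $j$ in any of the four triples
$$(e,t,i),\qquad(e,t,k),\qquad(e,i,s),\qquad(e,t,s).$$

The point $\pi(a)$ is uniformly distributed. For $a\ne a'$, the pair $(\pi(a),\pi(a'))$ is uniform on pairs of distinct points. So two distinct addresses agree in a triple with probability at most the reciprocal of the number of values of that triple. By (11),
$$\mathbf P\{j\text{ is not isolated}\}\le\frac1P+\frac{3J}{GP\rho}+\frac J{GP^2}<\frac14. \tag{12}$$

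### A.2 Key step 2: A polynomial identity

By Linnik's theorem [12], there is a prime $Q\equiv1\pmod P$ with $Q\le P^{O(1)}$. Let $\omega$ have multiplicative order $P$ modulo $Q$, and put $\kappa=\log_2P$.

For $s\in[P]$ and $\nu\in[\kappa]$, let $\omega_{s,\nu}\in[Q]$ be the residue of $\omega^{-s2^\nu}$. Define the integer polynomial
$$E_s(z)=\prod_{\nu=0}^{\kappa-1}\big(1+\omega_{s,\nu}\,z^{2^\nu}\big). \tag{13}$$
Modulo $Q$ it equals $\sum_{v=0}^{P-1}(\omega^{-s}z)^v$. Hence
$$E_s(\omega^{s'})\equiv P\cdot\mathbf 1\{s=s'\}\pmod Q\qquad(s,s'\in[P]). \tag{14}$$

By interpolation, there are polynomials $W_{e,t,i,k}$ of degree less than $P$, with coefficients in $[Q]$, such that
$$P^2\,W_{e,t,i,k}(\omega^s)\equiv\tau\big(\pi^{-1}(e,t,i,k,s)\big)\pmod Q\qquad(s\in[P]). \tag{15}$$
They depend on $\tau$ and $\pi$, but not on the addresses.

The addresses enter through two arrays of slots. Let $\alpha(e,t,i)$ be the smallest $s_j$ among all $j$ with $(e_j,t_j,i_j)=(e,t,i)$. Let $\gamma(e,t,k)$ be the smallest $s_j$ among all $j$ with $(e_j,t_j,k_j)=(e,t,k)$. In both cases the value is $0$ if there is no such $j$. For each of the $w$ pairs $(e,i)$, define the integer polynomial
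$$Z_{e,i}=\sum_{t\in[P]}E_{\alpha(e,t,i)}\sum_{k\in[\rho]}W_{e,t,i,k}\,E_{\gamma(e,t,k)}. \tag{16}$$

We claim that
$$Z_{e_j,i_j}(\omega^{s_j})\equiv\tau(a_j)\pmod Q\qquad\text{for every isolated }j. \tag{17}$$
By (14) and (15), the left-hand side is congruent to
$$\sum_{t,k}\mathbf 1\{\alpha(e_j,t,i_j)=s_j\}\,\mathbf 1\{\gamma(e_j,t,k)=s_j\}\,\tau\big(\pi^{-1}(e_j,t,i_j,k,s_j)\big).$$

For $(t,k)=(t_j,k_j)$ both indicators equal one, because no other address shares the triple $(e,t,i)$ or $(e,t,k)$ with $j$.

Conversely, suppose that both indicators equal one. Since $s_j\ne0$, the first one yields some $j'$ with $t_{j'}=t$ which shares $(e,i,s)$ with $j$. Then $a_{j'}=a_j$, and so $t=t_j$. The second one now yields some $j''$ with $k_{j''}=k$ which shares $(e,t,s)$ with $j$, and so $k=k_j$. This proves (17).

### A.3 Key step 3: Computing the polynomials by a network

Each $Z_{e,i}$ has degree less than $3P$ and nonnegative coefficients. Since $E_s(1)\le Q^\kappa$ and $W_{e,t,i,k}(1)\le PQ$, its coefficients sum to at most $P^2\rho\,Q^{2\kappa+1}$. Let $B=2^h$ be the smallest power of two above this bound, so that $h=O(\lambda^2)$.

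The base-$B$ digits of the integer $Z_{e,i}(B)$ are then the coefficients of $Z_{e,i}$. Consequently,
$$\big(B^{-3P}Z_{e,i}(B)\big)_{e,i}\in[0,1)^w \tag{18}$$
is the code of a string of length $3Phw$ which lists all these coefficients. We now compute (18).

*The control string.* The *description* of a slot $s$ is the list of binary digits of $\omega_{s,0},\dots,\omega_{s,\kappa-1}$. It has length $D=\kappa\lceil\log_2Q\rceil=O(\lambda^2)$. The control string has $w$ rows of length $2PD$. Its row $(e,i)$ lists, for $t=0,\dots,P-1$, first the description of $\gamma(e,t,i)$ and then that of $\alpha(e,t,i)$.

A small circuit computes this string from $a_1,\dots,a_J$. It applies $\pi$ to each address, finds the $2Pw$ values of $\alpha$ and $\gamma$ by Lemma 3 a) in Appendix B, and performs the modular exponentiations. By Lemma 1 we may therefore assume that each row of the control string is held in one register.

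*Multiplication by $E_s(B)$.* Only finitely many numbers can occur in the computation below, and they are all nonnegative. Let $\Omega$ be an upper bound for them. For $v\in[0,\Omega]$ and $y\in\{0,1\}$ we have $yv=\sigma(v-\Omega(1-y))$. So if $\omega_{s,\nu}=\sum_\mu2^\mu y_\mu$ with digits $y_\mu$, then
$$v\,\big(1+\omega_{s,\nu}B^{2^\nu}\big)=v+\sum_\mu2^\mu B^{2^\nu}\,\sigma\big(v-\Omega(1-y_\mu)\big).$$
This sum is accumulated with two layers per digit: one reads $y_\mu$ from the control register, and one applies $\sigma$. By (13), a network of constant width and depth $O(D)$ thus reads the description of a slot $s$ and replaces $v$ by $v\,E_s(B)$. Its weights do not depend on $s$.

*The stages.* For each pair $(e,i)$ we keep its control register, a register $v_{e,i}$, and an accumulator with initial value $0$. For $t=0,\dots,P-1$, the following is done for all pairs in parallel.

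1. Set $v_{e,k}=1$ and multiply it by $E_{\gamma(e,t,k)}(B)$.
2. Apply the fixed linear map $v_{e,i}\leftarrow\sum_kW_{e,t,i,k}(B)\,v_{e,k}$.
3. Multiply $v_{e,i}$ by $E_{\alpha(e,t,i)}(B)$ and add the result to the accumulator.

By (16), the accumulators finally hold the numbers $Z_{e,i}(B)$, and a scaling gives (18). This network has width $O(w)$ and depth $O(PD)=O(u\lambda^2)$.

### A.4 Key step 4: Decoding and repetition

We carry the code of the addresses through the network of Section A.3, and feed it together with (18) into a further small circuit. By Lemma 3 b), this circuit computes all $Pw$ residues $Z_{e,i}(\omega^s)\bmod Q$. By Lemma 3 a), it then retrieves for each $j$ the residue with key $(e_j,i_j,s_j)$. It answers $1$ if this residue is $1$, and $0$ otherwise. By (12) and (17), each answer equals $\tau(a_j)$ with probability at least $3/4$.

We repeat the whole procedure $R$ times in succession with independent bijections, where $R$ is the smallest odd integer with $R\ge8\log(J/\delta)$. The answers are appended to the string of addresses. A last small circuit takes the majority of the $R$ answers for each $j$.

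By Hoeffding's inequality, some majority is wrong with probability at most $Je^{-R/8}\le\delta$. Since $R=O(\lambda)$, the total depth is $u\lambda^{O(1)}$, and the width is $O(w)$. This proves Theorem 2 a). ∎

### A.5 Proof of Theorem 2 b)

Since $\delta<1/S$, for each table some realization of the network is correct on all $S$ inputs $\langle a,\dots,a\rangle$. Its first output is at least $1/2$ if $\tau(a)=1$, and it is $0$ otherwise. So $S$ points are shattered. The bound (2), with input dimension $w\le r$, gives the first inequality.

For the second inequality we adapt the standard rectangle argument for the inner product in communication complexity (cf. [14]). Let $\tau(a)=\mathbf 1\{a=3\}$ and $a_j=2x_j+y_j$ with $\mathbf x,\mathbf y\in\{0,1\}^J$. The input code is linear in $(\mathbf x,\mathbf y)$, and $\sum_j2^{-j}x_jy_j$ is a linear function of the correct output.

Some realization of the network is correct for at least half of all pairs $(\mathbf x,\mathbf y)$. It has at most $2^{Lr}$ activation patterns, and it is affine on the inputs belonging to each pattern. Hence $\sum_j2^{-j}x_jy_j$ agrees with an affine function on a set $\mathcal A$ of density at least $2^{-Lr-1}$.

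Let $\mathbf x,\mathbf x',\mathbf y,\mathbf y'$ be independent and uniform. By two applications of the Cauchy–Schwarz inequality, the four pairs $(\mathbf x,\mathbf y)$, $(\mathbf x,\mathbf y')$, $(\mathbf x',\mathbf y)$, $(\mathbf x',\mathbf y')$ all lie in $\mathcal A$ with probability at least $2^{-4(Lr+1)}$. In that event, taking the alternating sum over the four pairs gives
$$\sum_{j=1}^J2^{-j}(x_j-x_j')(y_j-y_j')=0 .$$
A first nonzero term would exceed the sum of all later ones in absolute value, so all terms vanish. This happens with probability $(3/4)^J$. Therefore $4(Lr+1)\ge J\log_2(4/3)\ge0.4\,J$. ∎

## Appendix B: Auxiliary results

### B.1 Two standard circuits

**Lemma 3.** *Let $\lambda\ge2$ and $H\le2^{O(\lambda)}$, and suppose that all integers below have $\lambda^{O(1)}$ digits. Each of the following tasks has a circuit of size $H\lambda^{O(1)}$ and depth $\lambda^{O(1)}$.*

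*a) Given at most $H$ pairs (key, value) and at most $H$ query keys, return for each query the smallest value paired with its key, or $0$ if there is none.*

*b) Let $H$ be a power of two, and let $\omega$ be a fixed element of order $H$ modulo a fixed prime $Q$. Given an integer polynomial of degree less than $3H$, return its values modulo $Q$ at all powers of $\omega$.*

*Proof.* a) Form a record (key, 0, value) for each pair and a record (key, 1, index) for each query. Sort the records lexicographically by Batcher's network [3], which has $O(H\log^2H)$ comparators and depth $O(\log^2H)$.

Give each record a further field, equal to its value for a pair and to $\infty$ for a query. In rounds $\nu=0,\dots,\lceil\log_2(2H)\rceil$, each record looks at the record $2^\nu$ places before it. If the keys agree, it replaces its field by the minimum of the two fields. Equal keys are adjacent and pairs precede queries, so each query now holds the required minimum. Replace $\infty$ by $0$, and sort by the second and third entries to bring the queries to fixed positions.

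b) Reduce the polynomial modulo $Q$ and modulo $z^H-1$. Then apply the fast Fourier transform over $\mathbb F_Q$, which consists of $\log_2H$ rounds of $O(H)$ field operations ([8], Chapter 8). ∎

### B.2 An auxiliary result from empirical process theory

The next lemma is a variant of Lemma 18 in [11]. We include its proof because we need constants which do not depend on $d$ or on the distribution.

**Lemma 4.** *If $\mathbf E\exp(c_2Y^2)\le c_3$, $|m|\le C$ and $n\ge3$, then the estimate (1) satisfies*
$$\mathbf E\int|m_n-m|^2\,d\mathbf P_{\mathbf X}\le c_{16}\,\frac{(\log n)^5\,V(L_n,r_n)}n+8\inf_{f\in\mathcal F(L_n,r_n)}\int|f-m|^2\,d\mathbf P_{\mathbf X}.$$

*Proof.* Put $\beta=\log n$. Let $m^*$ be the regression function of $T_\beta Y$, and let $m_n^*$ be the estimate (1) computed from the data $(\mathbf X_i,T_\beta Y_i)$. For responses bounded by $\beta\ge1$, Theorem 11.5 in [9] gives, with an absolute constant,
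$$\mathbf E\int|m_n^*-m^*|^2\,d\mathbf P_{\mathbf X}\le O\Big(\frac{\beta^4\log(n\beta)\,V(L_n,r_n)}n\Big)+2\inf_{f\in\mathcal F(L_n,r_n)}\int|f-m^*|^2\,d\mathbf P_{\mathbf X}.$$

The moment condition implies
$$\mathbf P\{m_n\ne m_n^*\}\le n\,c_3e^{-c_2\beta^2}=O(n^{-2})$$
and
$$\int|m-m^*|^2\,d\mathbf P_{\mathbf X}\le\mathbf E\{Y^2\mathbf 1_{\{|Y|>\beta\}}\}=O(n^{-2}).$$
Since $|m_n-m|\le\beta+C$, two applications of $(y+y')^2\le2y^2+2y'^2$ complete the proof. ∎

## References

[1] P. L. Bartlett, N. Harvey, C. Liaw and A. Mehrabian. Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. *J. Mach. Learn. Res.* 20, 2019.

[2] P. L. Bartlett, V. Maiorov and R. Meir. Almost linear VC-dimension bounds for piecewise polynomial networks. *Neural Comput.* 10, 1998.

[3] K. E. Batcher. Sorting networks and their applications. *AFIPS Spring Joint Computer Conference*, 1968.

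[4] B. Bauer and M. Kohler. On deep learning as a remedy for the curse of dimensionality in nonparametric regression. *Ann. Statist.* 47, 2019.

[5] R. P. Brent. The parallel evaluation of general arithmetic expressions. *J. ACM* 21, 1974.

[6] J. L. Carter and M. N. Wegman. Universal classes of hash functions. *J. Comput. System Sci.* 18, 1979.

[7] J. Fan, Y. Gu and W.-X. Zhou. How do noise tails impact on deep ReLU networks? *Ann. Statist.* 52, 2024.

[8] J. von zur Gathen and J. Gerhard. *Modern Computer Algebra*. Cambridge University Press, third edition, 2013.

[9] L. Györfi, M. Kohler, A. Krzyżak and H. Walk. *A Distribution-Free Theory of Nonparametric Regression*. Springer, 2002.

[10] Y. Ishai, E. Kushilevitz, R. Ostrovsky and A. Sahai. Batch codes and their applications. *STOC*, 2004.

[11] M. Kohler and S. Langer. On the rate of convergence of fully connected deep neural network regression estimates. *Ann. Statist.* 49, 2021.

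[12] Yu. V. Linnik. On the least prime in an arithmetic progression I, II. *Mat. Sbornik* 15, 1944.

[13] J. Lu, Z. Shen, H. Yang and S. Zhang. Deep network approximation for smooth functions. *SIAM J. Math. Anal.* 53, 2021.

[14] E. Kushilevitz and N. Nisan. *Communication Complexity*. Cambridge University Press, 1997.

[15] K. Mehlhorn and U. Vishkin. Randomized and deterministic simulations of PRAMs by parallel machines with restricted granularity of parallel memories. *Acta Inform.* 21, 1984.

[16] T. Nagler. Optimal approximation of smooth functions by ReLU neural networks. arXiv:2610.22693, 2026.

[17] T. Nagler and S. Langer. Optimal neural network approximation of smooth compositional functions on sets with low intrinsic dimension. arXiv:2602.03539, 2026.

[18] W. Ou and H. Bölcskei. Covering numbers for deep ReLU networks with applications to function approximation and nonparametric regression. arXiv:2410.06378, 2024.

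[19] J. Schmidt-Hieber. Nonparametric regression using deep neural networks with ReLU activation function. *Ann. Statist.* 48, 2020.

[20] J. W. Siegel. Optimal approximation rates for deep ReLU neural networks on Sobolev and Besov spaces. *J. Mach. Learn. Res.* 24, 2023.

[21] H. T. Siegelmann and E. D. Sontag. On the computational power of neural nets. *J. Comput. System Sci.* 50, 1995.

[22] N. P. Smart and F. Vercauteren. Fully homomorphic SIMD operations. *Des. Codes Cryptogr.* 71, 2014.

[23] C. J. Stone. Optimal global rates of convergence for nonparametric regression. *Ann. Statist.* 10, 1982.

[24] D. Uhlig. On the synthesis of self-correcting schemes from functional elements with a small number of reliable elements. *Math. Notes* 15, 1974.

[25] G. Vardi, G. Yehudai and O. Shamir. On the optimal memorization power of ReLU neural networks. *ICLR*, 2022.

[26] Y. Yang and J. Fan. Approximation and learning of anisotropic and mixed smooth functions by deep ReLU neural networks. arXiv:2605.31152, 2026.

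[27] D. Yarotsky. Optimal approximation of continuous functions by very deep ReLU networks. *COLT*, 2018.

[28] D. Yarotsky and A. Zhevnerchuk. The phase diagram of approximation rates for deep neural networks. *NeurIPS*, 2020.
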